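\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,times}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\wt}{\mathrm{wt}}

\title{Strictly Balancing Matrices in $\tilde O(1/\eps)$ Rounds\\ Using an Over-Relaxed Osborne Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Osborne's iteration preconditions a square matrix by repeatedly equalizing the norm of a row and the norm of the matching column. Ostrovsky, Rabani and Yousefi proved that, with a suitable order of steps, all $n$ row-column pairs of an irreducible matrix come within a factor of $1+\eps$ after $\tilde O(\eps^{-2}n^9)$ steps. This guarantee is called strict $\eps$-balance.

We give an over-relaxed version of the iteration that strictly $\eps$-balances any irreducible matrix, in any fixed $L_p$ norm with $p<\infty$, in $O(\eps^{-1}K^4\log(2/\eps))$ rounds. Here $K$ is essentially the logarithm of the ratio between the sum of the entries and the smallest non-zero entry. A round is one pass over the non-zero entries, and numbers of $O(K+\log(1/\eps))$ bits suffice.

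No ordering of unmodified steps has this dependence on $\eps$. We show that $O(\eps^{-2}nK^2)$ such steps always suffice, and that every order needs $\Omega(\eps^{-2}nK^2)$ steps on certain cycles with $n=\Omega(K/\eps)$ nodes. On cycles of this size, every deterministic local algorithm needs $\Omega(K/\eps)$ rounds in the worst case. In this range our round bound is therefore optimal up to a factor of $O(K^3\log(2/\eps))$.
\end{abstract}

\section{Introduction}

\paragraph{Problem statement and motivation.}
To balance an $n\times n$ matrix $A$ is to find a positive diagonal matrix $D$ such that each row of $DAD^{-1}$ has the same norm as the corresponding column. The transformation keeps the spectrum, and numerical libraries apply it before computing eigenvalues. The standard method is due to Osborne~\cite{Osb}. It picks an index $i$, changes $D_{ii}$ so that row $i$ and column $i$ have equal norms, and repeats. We call this operation an \emph{exact step}.

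Approximate balance has two common meanings. \emph{Weak} balance asks that the total discrepancy between rows and columns be small compared with the total weight of the matrix. \emph{Strict} $\eps$-balance asks that the two norms be within a factor of $1+\eps$ at every index. Strict balance is harder to obtain, because an index may carry an exponentially small share of the weight. We ask how quickly it can be reached by steps as cheap and as local as Osborne's.

\paragraph{Our results.}
Let $A$ be irreducible, with $m$ non-zero off-diagonal entries. Let $w$ be the sum of their absolute values divided by the smallest one, let $K=\ln(2w)$, and let $0<\eps\le1$. The notation $\tilde O$ hides factors polynomial in $K$ and $\log(2/\eps)$. We state the bounds for $L_1$; they carry over to every fixed finite $p$. The main theorem of Ostrovsky, Rabani and Yousefi~\cite{ORY18} obtains strict balance in
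$O(\eps^{-2}n^{9}\log(wn/\eps)\log w/\log n)$
exact steps, on numbers of $O(n\log w)$ bits.

Our main result, Theorem~\ref{thm:main}, obtains it deterministically in
$$O\left(\eps^{-1}K^4\log(2/\eps)\right)$$
rounds, on numbers of $O(\log(w/\eps))$ bits. A round has at most $n$ steps and costs $O(m)$ operations, so the totals are $\tilde O(n/\eps)$ steps and $\tilde O(m/\eps)$ time. The steps are modified. We keep two copies of the scaling vector. A step computes Osborne's value for one coordinate from the other copy, pulls it slightly toward a reference point, and then overshoots it within a fixed interval. We have not tried to make the constants practical.

Some modification is necessary. Theorem~\ref{thm:exact} gives an order that needs only $O(\eps^{-2}nK^2)$ exact steps, and Theorem~\ref{thm:lower} shows that no order does better on certain cycles with $n=\Omega(K/\eps)$ nodes. Theorem~\ref{thm:main} beats this barrier once $1/\eps\gg K^2\log(2/\eps)$. For larger $\eps$, Theorem~\ref{thm:exact} is the better of our two bounds. Theorem~\ref{thm:lower} also shows that on cycles of this size, deterministic local algorithms of any kind need $\Omega(K/\eps)$ rounds.

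\paragraph{Previous work.}
Osborne~\cite{Osb} proved convergence in the limit in $L_2$, and Parlett and Reinsch~\cite{PR} adapted the method to other norms. Kalantari et al.~\cite{KKS} obtained weak balance in polynomial time by convex programming. Schulman and Sinclair~\cite{SS} obtained strict balance in $L_\infty$ with $O(n^3\log(n\varrho/\eps))$ steps, where $\varrho$ is the initial imbalance. They split the run into a raising phase and a lowering phase, and Theorem~\ref{thm:exact} borrows this device. The use of the directed cycle as a hard instance goes back to Chen~\cite{Chen}.

For finite $p$, Ostrovsky et al.~\cite{ORY17} proved polynomial bounds for weak balance and a lower bound of $\Omega(1/\sqrt\eps)$. Altschuler and Parrilo~\cite{AP} for random order, and Cai, Altschuler and Diakonikolas~\cite{CAD} for round-robin order, reduced the cost of weak balance to $O(m\eps^{-1}K\min\{\eps^{-1},\mathrm{diam}\})$, where $\mathrm{diam}$ is the diameter of the graph of $A$. Our bound is nearly linear in $1/\eps$ whatever the diameter, and it gives strict balance. The second-order methods of~\cite{ALOW,CMTV} depend polylogarithmically on $1/\eps$, so they are preferable for extremely small $\eps$. They are not local, and their guarantees concern weak balance. Deducing strict balance directly can require weak accuracy $\eps w^{-\Theta(n)}$, which costs a polynomial factor in $n$. For strict balance by an Osborne-type iteration with finite $p$, the best published bound we know is that of~\cite{ORY18}.

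Over-relaxation for linear systems was analyzed by Young~\cite{Young}. Golub and Varga~\cite{GV} related it to two-term recurrences by doubling the system, as we do here. For Sinkhorn's scaling algorithm, over-relaxation is known to improve the local rate of convergence~\cite{TCDP,LRSU}. Fercoq~\cite{Fer} used monotonicity of the balancing map to study its convergence. Our outer loop follows the proximal point method~\cite{Roc}, and the idea of deactivating heavy indices scale by scale comes from~\cite{ORY18}.

\paragraph{Our contribution.}
Acceleration is usually proved with an energy function, but an energy function barely registers light indices. Reducing it at rate $\eps$ until it controls the lightest index could take about $K^2/\eps^2$ rounds, which gains nothing. Arguments in the maximum norm treat all indices equally, but they rely on monotonicity, which overshooting destroys.

We use the maximum norm in an outer loop and an energy in an inner loop. The outer loop halves a bound on the imbalance by solving $O(K^2)$ regularized balance equations. For these equations we prove a global accelerated rate, using the fact that along each coordinate the energy is almost symmetric about the value that the step overshoots. Each equation has a unique and stable solution. Hence an index that has converged can be frozen until that equation is solved, and the reactivations of~\cite{ORY18} do not arise.

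The remaining ingredient is that light indices converge faster. The logarithms of our scaling factors are bounded by $R=O(K^2/\eps)$. For large $Y$, the arcs of weight below $e^{-Y}$ therefore form an acyclic graph of depth $O(R/Y)$. On such a graph, suitably tuned over-relaxation reduces the energy at rate $\Omega(Y/R)$. Passing through all the scales then costs a harmonic sum, which is $O(R\log(2/\eps))$ rounds.

\section{Preliminaries}\label{sec:prelim}

Balancing $(a_{ij})$ in $L_p$ amounts to balancing $(|a_{ij}|^p)$ in $L_1$, and this substitution multiplies $K$ by at most $p$. Diagonal entries only bring row and column norms closer in ratio. We thus work in $L_1$, with $A$ non-negative, zero on the diagonal, and $n\ge2$. Irreducibility means that the digraph $G_A$ with arcs $\{(i,j):a_{ij}>0\}$ is strongly connected. After dividing $A$ by the sum of its entries,
\begin{equation}\label{eq:norm}
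\sum_{i,j}a_{ij}\le1,\qquad a_{ij}\ge 1/w\ \text{ for every arc }(i,j).
\end{equation}
Our algorithms accept any $w$ satisfying~\eqref{eq:norm}. Note that $n\le m\le w$ and $1<K\le w$. From now on $\|\cdot\|$ is the maximum norm.

For $x\in\mathbb R^n$ let $b_{ij}(x)=a_{ij}e^{x_i-x_j}$. Write $r_i(x)$ and $c_i(x)$ for the $i$-th row sum and column sum of this matrix, and $f(x)$ for the sum of all its entries. The \emph{weight} of node $i$ is $\wt_i(x)=r_i(x)+c_i(x)$. Define
$$
g_i(x)=\frac12\ln\frac{c_i(x)}{r_i(x)},\qquad
T_i(x)=x_i+g_i(x)=\frac12\ln\frac{\sum_j a_{ji}e^{x_j}}{\sum_j a_{ij}e^{-x_j}}.
$$
An exact step replaces $x_i$ by $T_i(x)$, a value that does not depend on $x_i$. Replacing $(A,x)$ by $(A^{\mathsf T},-x)$ changes the sign of $g$.

\begin{definition}
A vector $x$ \emph{strictly $\eps$-balances} $A$ if $\max\{r_i(x),c_i(x)\}\le(1+\eps)\min\{r_i(x),c_i(x)\}$ for all $i$, that is, if $\|g(x)\|\le\frac12\ln(1+\eps)$.
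\end{definition}

The next lemma is the only result that we import.

\begin{lemma}[Theorem 1 in Kalantari et al.~\cite{KKS}]\label{lem:exist}
If $G_A$ is strongly connected, then $g(x^*)=0$ for some $x^*\in\mathbb R^n$.
\end{lemma}

\begin{lemma}\label{lem:basic}
(a) If $x\le y+t\mathbf 1$, then $T(x)\le T(y)+t\mathbf 1$. In particular, $\|T(x)-T(y)\|\le\|x-y\|$.
(b) Moving $x_i$ toward $T_i(x)$ without passing it does not increase $f$.
(c) $\ln f(x)\le2\|g(x)\|\,\|x\|$.
\end{lemma}

\begin{proof}
Part (a) follows from the formula for $T$. Part (b) holds because $f$ is convex and $T_i(x)$ minimizes it along coordinate $i$. For (c), we have $|\partial_if|=|r_i-c_i|=(r_i+c_i)\tanh|g_i|$, so $\|\nabla\ln f\|_1\le2\|g\|$. Since $\ln f$ is convex and $f(0)\le1$, we get $\ln f(x)\le\langle\nabla\ln f(x),x\rangle\le 2\|g(x)\|\,\|x\|$.
\end{proof}

We also need a bound, independent of $n$, on how far approximate balancing has to move the coordinates.

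\begin{lemma}\label{lem:barrier}
For every $\delta\in(0,1]$ there is $z\ge0$ with $f(z)\le1$, $\|z\|\le4K^2/\delta$, and $g_i(z)\le\delta$ for all $i$.
\end{lemma}

\begin{proof}
Shift $x^*$ so that its smallest coordinate is $0$. Start from $z=0$ and cycle through the indices, replacing $z_i$ by $\max\{z_i,T_i(z)-\delta\}$. By Lemma~\ref{lem:basic}, at all times $z\le x^*$ and $f(z)\le1$, and $z_i\le T_i(z)-\delta$ whenever $z_i>0$. The iterates increase to a limit, again denoted $z$. It satisfies $\min_iz_i=0$, $f(z)\le 1$, and $g_i(z)\le\delta$ with equality whenever $z_i>0$.

As $f(z)\le1$, every arc has $z_i-z_j\le K$. Hence $\|z\|\le nK\le wK$, which suffices if $\delta<1/w$. Assume $\delta\ge1/w$. Let $S_t=\{i:z_i>t\}$ and $V(t)=\sum_{i\in S_t}r_i(z)$, and consider $0\le t<\|z\|$. Some arc leaves $S_t$, and its weight is at least $1/w$. So $V(t)\ge1/w$. The arcs entering $S_t$ have total weight at least
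$$\sum_{i\in S_t}\bigl(c_i(z)-r_i(z)\bigr)=(e^{2\delta}-1)V(t)\ge2\delta V(t).$$
Those that start outside $S_{t-2K}$ contribute at most $e^{-2K}\le\delta V(t)$. The rest start in $S_{t-2K}\setminus S_t$, so $V(t-2K)\ge(1+\delta)V(t)$.

Suppose $z\neq0$, put $k=\lceil\|z\|/(2K)\rceil$, and apply this at $t=0,2K,\dots,2K(k-1)$. We get $1\ge V(-2K)\ge(1+\delta)^k/w$. Thus $k\le2K/\delta$.
\end{proof}

\begin{corollary}\label{cor:res}
Let $\eta\in(0,1]$, $\mu=(\eta/(4K))^2$ and $\rho(x)=g(x)-\mu x$. For every $x$,
$$\mu\|x\|\le\eta+\|\rho(x)\|\qquad\text{and}\qquad\|g(x)\|\le\eta+2\|\rho(x)\|.$$
\end{corollary}

\begin{proof}
Take $z$ from Lemma~\ref{lem:barrier} with $\delta=\eta/2$, so that $\mu\|z\|\le\eta/2$. Let $i$ maximize $x_i-z_i$. Lemma~\ref{lem:basic}(a) gives $g_i(x)\le g_i(z)\le\eta/2$, so $\mu x_i\le\eta/2+\|\rho(x)\|$. Every $j$ has $x_j\le x_i+\|z\|$, and therefore $\mu x_j\le\eta+\|\rho(x)\|$. The same argument for $(A^{\mathsf T},-x)$ bounds $-\mu x_j$. The second inequality follows from the first.
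\end{proof}

\section{Accelerated Strict Balancing}\label{sec:main}

Algorithm~\ref{alg:main} uses a sufficiently small absolute constant $\kappa>0$ and an accuracy level $\eta\le\kappa^2$. The other parameters, and the function $\rho$ of Corollary~\ref{cor:res}, always refer to the current value of $\eta$:
$$
\mu=\Bigl(\frac{\eta}{4K}\Bigr)^2,\qquad \theta=\frac\eta\kappa,\qquad \lambda=\theta^2,\qquad
R=\frac{100K^2}{\eta},\qquad P=\frac w\eta,\qquad \xi=P^{-20}.
$$
Observe that $\mu\le\lambda\le\eta$ and $\theta\le\kappa$, and that $P\ge\kappa^{-2}$ is large.

The procedure Advance works on the doubled matrix
$\hat A=\frac12\left(\begin{smallmatrix}0&A\\A&0\end{smallmatrix}\right)$.
Its graph is bipartite, with two \emph{sides} of $n$ nodes each. Every node has an incoming and an outgoing arc, and all non-zero entries are at least $e^{-K}$. For vectors with $2n$ coordinates, $b,r,c,\wt,f,g,T$ refer to $\hat A$. Lemma~\ref{lem:basic}(a) still holds. At a duplicated vector $(x,x)$ the value of $T$ is $(T(x),T(x))$, and the value of $f$ is $f(x)$.

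\begin{algorithm}[t]
\caption{AcceleratedBalance$(A,w,\eps)$}\label{alg:main}
\begin{algorithmic}[1]
\State $\eta\gets\kappa^2$, $x\gets0$
\State Repeat $\lceil2\mu^{-1}\ln(K/\eta)\rceil$ times: $x\gets T(x)/(1+\mu)$\label{ln:init}
\Loop\Comment{a \emph{phase}}
\State Repeat $\lceil3\lambda/\mu\rceil$ times: $x\gets$ Advance$(x)$
\State If $\eta\le\eps/12$, \textbf{return} $x$. Otherwise $\eta\gets\eta/2$
\EndLoop
\Statex
\Procedure{Advance}{$x$}
\State $q\gets(1-\mu/\lambda)x$. Copy $x$ and $q$ to both sides of $\hat A$
\State $S\gets$ all $2n$ nodes, $\tau\gets e^{22\eta R}$
\While{$\tau\ge e^{-3R}$}\Comment{a \emph{stage}}
\State $\sigma\gets\max\{\theta,\ \ln(1/\tau)/(8R)\}$
\For{$\lceil20\ln P\rceil\cdot\lceil1/(\kappa\sigma)\rceil$ rounds, alternating between the sides}
\ForAll{$i\in S$ on the current side}
\State $v\gets x_i+(2-\sigma)\left(\dfrac{T_i(x)+\lambda q_i}{1+\lambda}-x_i\right)$
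\State $x_i\gets$ the point of $[q_i-12\eta/\lambda,\ q_i+12\eta/\lambda]$ nearest to $v$\label{ln:step}
\EndFor
\EndFor
\State $\tau\gets\tau/P$. Remove from $S$ every $i$ with $\wt_i(x)\ge\tau$\label{ln:freeze}
\EndWhile
\State \textbf{return} the coordinates of $x$ on the first side
\EndProcedure
\end{algorithmic}
\end{algorithm}

The analysis allows for rounding. Each value assigned in line~\ref{ln:init} or~\ref{ln:step} may be off by $\xi$, provided that in line~\ref{ln:step} it stays in the stated interval. The test in line~\ref{ln:freeze} may go either way when $\tau/2\le\wt_i(x)\le2\tau$. Each repetition in line~\ref{ln:init} counts as a round.

\begin{theorem}\label{thm:main}
Let $A$ be an irreducible matrix satisfying~\eqref{eq:norm}, and let $0<\eps\le1$. AcceleratedBalance returns a vector that strictly $\eps$-balances $A$ after
$$O\left(\eps^{-1}K^4\log(2/\eps)\right)$$
rounds. Each round updates at most $n$ coordinates and uses $O(m)$ operations (arithmetic, $\exp$ and $\ln$) on numbers of $O(\log(w/\eps))$ bits.
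\end{theorem}

We first analyze one stage. Nodes in $S$ are \emph{active} and the others are \emph{frozen}. An arc is \emph{live} if it has an active endpoint. The \emph{box} is $\{x:\|x-q\|\le12\eta/\lambda\}$. The \emph{target} of the stage is the vector $z$ that agrees with $x$ on the frozen nodes and satisfies
\begin{equation}\label{eq:target}
z_i=\frac{T_i(z)+\lambda q_i}{1+\lambda},\quad\text{equivalently}\quad g_i(z)=\lambda(z_i-q_i),\qquad\text{for all }i\in S.
\end{equation}
It exists and is unique, since by Lemma~\ref{lem:basic}(a) it is the fixed point of a contraction. Note that $\theta\le\sigma\le\frac12$ in every stage.

\begin{definition}
A stage is \emph{regular} if its starting point and its target lie in the box, and either (i) $\sigma=\theta$, or (ii) there is a vector $d$ with $\|d\|\le1/(2\sigma)$ and $d_j-d_i\ge1$ for every live arc $(i,j)$.
\end{definition}

Lemmas~\ref{lem:test}--\ref{lem:rate} concern a regular stage, and their implied constants do not depend on $\kappa$. We consider vectors $x$ in the box that agree with $z$ on the frozen nodes. Put
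$$u=x-z,\qquad B_{ij}=b_{ij}(z),\qquad W_i=\sqrt{r_i(z)c_i(z)}.$$
The definition of the box and~\eqref{eq:target} give
\begin{equation}\label{eq:small}
\lambda\|u\|\le24\eta,\qquad\theta\|u\|\le1,\qquad\eta/\sigma\le\kappa,\qquad|g_i(z)|\le12\eta\ \text{ for }i\in S.
\end{equation}
With $\psi(s)=e^s-1-s\ge0$, define the \emph{energy}
$$E=E^{\rm arc}+\lambda\sum_{i\in S}W_iu_i^2,\qquad\text{where}\quad E^{\rm arc}=\sum_{(i,j)\text{ live}}B_{ij}\,\psi(u_i-u_j).$$
We use the following elementary bounds, valid for all real $s$:
\begin{equation}\label{eq:psi}
|s|+|e^s-1|=O\bigl(\psi(s)+\sqrt{\psi(s)}\bigr),\qquad e^s\le2+2\psi(s),\qquad1\le2e^s+2\psi(s).
\end{equation}

As in the classical analysis of a damped oscillator, we follow both the energy and a product of force and displacement. The first lemma truncates the displacement at size $O(1/\sigma)$.

\begin{lemma}\label{lem:test}
There are non-decreasing $1$-Lipschitz functions $\phi_i$, with $\phi_i(0)=0$ and $|\phi_i|=O(1/\sigma)$, such that the quantities $J_i=\partial_iE\cdot\phi_i(u_i)$ satisfy, for every $x$ as above,
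$$\sum_{i\in S}J_i\ge\Omega(E).\qquad\text{Moreover,}\qquad\sigma^2\sum_{i\in S}W_iu_i^2=O(E).$$
\end{lemma}

\begin{proof}
In case (i), let $\phi_i$ be the projection onto $[-1/\theta,1/\theta]$. Then $\phi_i(u_i)=u_i$ by~\eqref{eq:small}. The first claim holds because $E$ is convex and vanishes at $u=0$. The second holds because $\sigma^2=\lambda$.

In case (ii), put $\ell=1/\sigma$ and let $\phi_i$ be the projection onto $[-20\ell-d_i,\,20\ell-d_i]$. We reduce both claims to paths. Consider the directed paths $\Gamma=(v_0,\dots,v_k)$, $k\ge2$, with frozen ends and active interior. Each has at most $\ell$ arcs. Give $\Gamma$ the weight
$$\omega_\Gamma=\prod_{t=1}^{k}B_{v_{t-1}v_t}\Big/\prod_{t=1}^{k-1}r_{v_t}(z).$$
Fix a live arc $(i,j)$. For a path through this arc, $\omega_\Gamma/B_{ij}$ is the product of a factor for the part after $j$ and a factor for the part before $i$. The factors of the first kind sum to $1$. Indeed, they are the path probabilities of a walk from $j$ that follows outgoing arcs in proportion to $B$ until it reaches a frozen node. The factors of the second kind would likewise sum to $1$ if each $r_v(z)$ were replaced by $c_v(z)$. By~\eqref{eq:small}, this replacement changes them by a factor of at most $e^{24\eta\ell}\le2$. Hence
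\begin{equation}\label{eq:paths}
B_{ij}=\alpha_{ij}\sum_{\Gamma\ni(i,j)}\omega_\Gamma\qquad\text{with }\tfrac12\le\alpha_{ij}\le2.
\end{equation}

Fix $\Gamma$. For its arcs write $s_{ij}=u_i-u_j$ and $\chi_{ij}=\phi_i(u_i)-\phi_j(u_j)$, and let $\Psi=\sum_\Gamma\psi(s_{ij})$. Since $u$ vanishes at both ends, $\sum_\Gamma s_{ij}=0$. Since $\psi(s)\ge s^2/2$ for $s\ge0$,
$$\max_{v\in\Gamma}|u_v|\le\sum_\Gamma\max\{s_{ij},0\}\le\sqrt{2\ell\Psi}.$$
Thus $\sum_{v\in\Gamma}u_v^2\le2\ell^2\Psi$. Summing over paths by~\eqref{eq:paths} gives $\sum_{i\in S}r_i(z)u_i^2\le8\ell^2E^{\rm arc}$. This proves the second claim. As $\lambda\le\sigma^2$, it also shows that $E=O(E^{\rm arc})$.

Next we show that
\begin{equation}\label{eq:onepath}
\sum_\Gamma\alpha_{ij}(e^{s_{ij}}-1)\chi_{ij}\ge\Psi/4.
\end{equation}
If $|u_v|\le19\ell$ along $\Gamma$, then $\chi_{ij}=s_{ij}$, and~\eqref{eq:onepath} follows from $(e^s-1)s\ge\psi(s)$. Otherwise, let $X$ be the sum of $e^{s_{ij}}-1$ over the arcs of $\Gamma$ with $s_{ij}\ge1$. Then
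$$X\ge\sum_\Gamma\max\{s_{ij},0\}-\ell\ge18\ell,\qquad\Psi=\sum_\Gamma(e^{s_{ij}}-1)\le X+2\ell.$$
The value $\phi_i(u_i)$ is the median of $u_i$, $-20\ell-d_i$ and $20\ell-d_i$. So $\chi_{ij}$ lies between $s_{ij}$ and $d_j-d_i$. In particular, $\chi_{ij}\ge\min\{s_{ij},1\}$ when $s_{ij}\ge0$, and $(e^{s_{ij}}-1)\chi_{ij}\ge-(d_j-d_i)$ when $s_{ij}<0$. The left side of~\eqref{eq:onepath} is therefore at least $X/2-2\ell\ge\Psi/4$.

Finally, $\sum_{i\in S}J_i$ equals $\sum_{\rm live}B_{ij}(e^{s_{ij}}-1)\chi_{ij}$ plus the non-negative terms $2\lambda W_iu_i\phi_i(u_i)$. By~\eqref{eq:paths} and~\eqref{eq:onepath}, it is at least $E^{\rm arc}/8$.
\end{proof}

Now fix an active node $i$ and all coordinates other than $x_i$. The quantities
$$\bar u=\frac{T_i(x)-T_i(z)}{1+\lambda},\qquad\nu=\ln\frac{\sqrt{r_i(x)c_i(x)}}{W_i}$$
do not depend on $x_i$. Write $u_i=\bar u+y$. By~\eqref{eq:target}, a step at $i$ sends $y$ to $-(1-\sigma)y$, before projection and rounding. We compare the energy with the even function
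$$G_i(y)=\psi(\nu+y)+\psi(\nu-y)+\lambda\bar u^2=2e^\nu(\cosh y-1)+2\psi(\nu)+\lambda\bar u^2.$$

\begin{lemma}\label{lem:even}
The sum of the terms of $E$ that involve node $i$ equals $(1+O(\eta))W_iG_i(y)$ plus a non-negative quantity independent of $x_i$. Also, with $H_i=G_i(y)+\sigma^2u_i^2$,
$$J_i=W_i\bigl(G_i'(y)\phi_i(u_i)+O(\kappa H_i)\bigr),\qquad|J_i|=O(W_iH_i/\sigma),\qquad\sum_{i\in S}W_iH_i=O(E).$$
\end{lemma}

\begin{proof}
Write $G=G_i(y)$ and $\zeta=\lambda\bar u$. Since $g_i(x)-g_i(z)=\zeta-y$,
$$r_i(x)=r_i(z)e^{\nu+y-\zeta},\qquad c_i(x)=c_i(z)e^{\nu-y+\zeta}.$$
Consequently
$$\sum_jB_{ij}\psi(u_i-u_j)-r_i(z)\psi(\nu+y-\zeta)=r_i(z)\ln\frac{r_i(x)}{r_i(z)}-\sum_jB_{ij}(u_i-u_j).$$
The right side is independent of $x_i$, and it is non-negative by Jensen's inequality. The incoming arcs are treated in the same way. So, up to a non-negative quantity independent of $x_i$, the terms involving $i$ sum to
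$$F=r_i(z)\psi(\nu+y-\zeta)+c_i(z)\psi(\nu-y+\zeta)+\lambda W_iu_i^2.$$

By~\eqref{eq:small} and $|\bar u|\le\|u\|$, both $|\zeta|$ and $\lambda|y|$ are $O(\eta)$, and both $r_i(z)$ and $c_i(z)$ are $(1+O(\eta))W_i$. We also have $\zeta^2\le\lambda G$. Together with~\eqref{eq:psi}, this shows that $|\zeta|$, $|\nu|$, $|y|$, $|e^{\nu\pm y}-1|$ and $|G_i'(y)|$ are all $O(G+\sqrt G)$. Considering $G\le1$ and $G>1$ separately, and using $\lambda\le\eta$, we get
$$\lambda y^2=O(\eta G),\qquad\zeta^2(1+|\nu|+|y|)=O(\eta G).$$
The identity $\psi(s+t)=e^t\psi(s)+(e^t-1)s+\psi(t)$, used with $t=\mp\zeta$, now yields
$$\psi(\nu+y-\zeta)+\psi(\nu-y+\zeta)=\psi(\nu+y)+\psi(\nu-y)-2\zeta y+O(\eta G).$$
On the other hand, $\lambda u_i^2=\lambda\bar u^2+2\zeta y+O(\eta G)$. The terms $2\zeta y$ cancel, so $F=(1+O(\eta))W_iG$. Each term of $E$ involves at most two nodes, so this and Lemma~\ref{lem:test} give $\sum_SW_iH_i=O(E)$.

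For the derivative, use $e^{s+t}-1=(e^s-1)+t+O(\eta)(|e^s-1|+|t|)$ with $t=\mp\zeta$:
\begin{align*}
\partial_iE&=r_i(z)(e^{\nu+y-\zeta}-1)-c_i(z)(e^{\nu-y+\zeta}-1)+W_i(2\zeta+2\lambda y)\\
&=W_i\bigl(G_i'(y)+O(\eta)(G+\sqrt G)\bigr).
\end{align*}
Since $|\phi_i(u_i)|\le\min\{|u_i|,O(1/\sigma)\}$, we have $(G+\sqrt G)|\phi_i(u_i)|=O(H_i/\sigma)$. Both estimates of $J_i$ follow, as $\eta/\sigma\le\kappa$.
\end{proof}

An over-relaxed step almost reverses the sign of $\partial_iE$, so the values of $J_i$ before and after it almost cancel. In the next lemma, a superscript $+$ marks values after the step, rounding included.

\begin{lemma}\label{lem:step}
For every step at an active node $i$ there is $\Delta\ge0$ such that
\begin{align*}
E^+-E&\le W_i\bigl(-\Delta+O(\eta H_i+\xi)\bigr),\\
J_i+J_i^+&\le W_i\cdot O\Bigl(\frac{\Delta}{\sqrt\kappa\,\sigma}+\sqrt\kappa\,(H_i+H_i^+)+\frac\xi\sigma\Bigr).
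\end{align*}
\end{lemma}

\begin{proof}
Write $G$ for the function $G_i$. Let $\tilde y$ and $\tilde u$ be the values of $y$ and $u_i$ after projection but before rounding, and let $\phi=\phi_i(u_i)$, $\tilde\phi=\phi_i(\tilde u)$. The two signs of $y$ are symmetric, so assume $y=-h\le0$. Then $\tilde y=y+s$ with $0\le s\le(2-\sigma)h$, which implies $|\tilde y|\le h-\sigma s/2$.

Set $\Delta=G(y)-G(\tilde y)$ and $t=\min\{\sigma s/2,1\}$. As $t\le\min\{h/2,1\}$, we have $\sinh(h-t)\ge\frac14\sinh h$. Therefore
\begin{equation}\label{eq:diss}
\Delta\ge2e^\nu\bigl(\cosh h-\cosh(h-t)\bigr)\ge\tfrac18|G'(y)|\min\{\sigma s,1\}.
\end{equation}
Now split
\begin{equation}\label{eq:split}
G'(y)\phi+G'(\tilde y)\tilde\phi=|G'(y)|(\tilde\phi-\phi)+\bigl(G'(y)+G'(\tilde y)\bigr)\tilde\phi.
\end{equation}
Since $0\le\tilde\phi-\phi\le\min\{s,O(1/\sigma)\}$, the first term on the right is $O(\Delta/\sigma)$ by~\eqref{eq:diss}. For the second term there are three cases.

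\emph{The projection shortened the step.} Then $x_i$ is at the upper end of its interval. This interval contains $z_i$, so $\tilde\phi\ge0$. As $|\tilde y|\le h$, we have $G'(y)+G'(\tilde y)\le0$, and the term is at most $0$.

\emph{The step is full and $h\ge1$.} Here $\tilde y=(1-\sigma)h\ge\frac12$, so
$$|G'(y)+G'(\tilde y)|=2e^\nu(\sinh h-\sinh\tilde y)\le\coth(\tfrac12)\,\Delta.$$
The term is $O(\Delta/\sigma)$.

\emph{The step is full and $h<1$.} The term is
$$O(e^\nu h\,\sigma|\tilde\phi|)=O\bigl(e^\nu h^2/\sqrt\kappa+\sqrt\kappa\,e^\nu\sigma^2\tilde\phi^2\bigr).$$
By~\eqref{eq:diss}, $e^\nu h^2=O(\Delta/\sigma)$. By~\eqref{eq:psi}, $e^\nu\le2+G(y)$, so $e^\nu\sigma^2\tilde\phi^2=O(G(y)+\sigma^2\tilde u^2)$.

In every case, \eqref{eq:split} is at most $O\bigl(\Delta/(\sqrt\kappa\sigma)+\sqrt\kappa(G(y)+\sigma^2\tilde u^2)\bigr)$.

It remains to account for rounding. We have $|G'|+|G''|=O(1+G)$ everywhere, and $G(\tilde y)\le G(y)$. So rounding changes $G(\tilde y)$ by $O(\xi)(1+G(y))$, and it changes $G'(\tilde y)\tilde\phi$ by $O(\xi/\sigma)(1+G(y))$. Also $\tilde u^2\le2(u_i^+)^2+2\xi^2$. Since $\xi\le\eta\le\kappa\sigma$, both claims now follow from Lemma~\ref{lem:even}.
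\end{proof}

\begin{lemma}\label{lem:rate}
Let $\mathcal W=\sum_{i\in S}W_i$. A regular stage that starts with energy $E$ ends with energy at most $P^{-20}E+O(\xi\mathcal W/\eta)$.
\end{lemma}

\begin{proof}
Consider a block of $N=\lceil1/(\kappa\sigma)\rceil$ consecutive rounds. Let $E_k$ be the energy after $k$ of them, and let $\Sigma=\sum_{k=0}^NE_k$. Let $\mathcal D$ be the sum of $W_i\Delta$ over all steps of the block. Summing the first inequality of Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:energy}
\mathcal D+E_N\le E_0+O(\eta\Sigma+N\xi\mathcal W),\qquad
E_N\le E_k+O(\eta\Sigma+N\xi\mathcal W)\ \text{ for all }k\le N.
\end{equation}

By Lemma~\ref{lem:test}, the sum of $J_i$ over all $i\in S$ and all times $0,\dots,N$ is at least $\Omega(\Sigma)$. At a time $0<k<N$, each active node either was updated in round $k$ or will be updated in round $k+1$, and not both. Steps at other nodes on the same side do not affect $J_i$ or $H_i$. The terms of the sum thus form pairs $J_i+J_i^+$, one pair for each step, except for one side at time $0$ and one side at time $N$. By Lemma~\ref{lem:even}, the unpaired terms contribute $O((E_0+E_N)/\sigma)$. Using Lemma~\ref{lem:step} for the pairs, and then~\eqref{eq:energy} and $\eta\le\kappa\sigma$,
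$$
\Sigma=O\Bigl(\frac{\mathcal D+E_0+E_N+N\xi\mathcal W}{\sqrt\kappa\,\sigma}+\sqrt\kappa\,\Sigma\Bigr)
=O\Bigl(\frac{E_0+N\xi\mathcal W}{\sqrt\kappa\,\sigma}+\sqrt\kappa\,\Sigma\Bigr).
$$
For small $\kappa$ the last term is absorbed into the left side. Now average the second inequality of~\eqref{eq:energy} over $k$. Both $1/N$ and $\eta$ are at most $\kappa\sigma$, and $N\le2/\eta$, so
$$E_N=O(\kappa\sigma\Sigma+N\xi\mathcal W)=O(\sqrt\kappa\,E_0+\xi\mathcal W/\eta).$$
For small $\kappa$ this is at most $E_0/e+O(\xi\mathcal W/\eta)$. The stage consists of $\lceil20\ln P\rceil$ such blocks.
\end{proof}

We can now show that all stages are regular and that freezing causes little error.

\begin{lemma}\label{lem:advance}
If $\|\rho(x)\|\le5\eta$, then Advance$(x)$ takes $O(\eta^{-1}K^2\log(1/\eta))$ rounds and returns $x'$ with
$$\|\rho(x')\|\le\Bigl(1-\frac\mu\lambda\Bigr)\|\rho(x)\|+\frac\mu\lambda\cdot\frac\eta2.$$
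\end{lemma}

\begin{proof}
Let $x^\circ\in\mathbb R^n$ be the fixed point of $y\mapsto(T(y)+\lambda q)/(1+\lambda)$. This map contracts by $1/(1+\lambda)$ and moves $x$ by $\rho(x)/(1+\lambda)$. Hence $\|x^\circ-x\|\le\|\rho(x)\|/\lambda$. The fixed point equation can be written as $\rho(x^\circ)=(\lambda-\mu)(x^\circ-x)$, so
$$\|\rho(x^\circ)\|\le(1-\mu/\lambda)\|\rho(x)\|.$$
The function $\rho$ is $3$-Lipschitz, and $3P^{-4}\le\kappa^2\eta/(32K^2)=\mu\eta/(2\lambda)$. For the inequality in the lemma it is therefore enough to prove $\|x'-x^\circ\|\le P^{-4}$.

By Corollary~\ref{cor:res}, both $x$ and $x^\circ$ have norm at most $6\eta/\mu=96K^2/\eta$, and both satisfy $\|g\|\le11\eta$. It follows that
\begin{equation}\label{eq:inbox}
\|x-q\|\le6\eta/\lambda,\qquad\|x^\circ-q\|\le11\eta/\lambda,
\end{equation}
and that every point of the box has norm at most $R$. Lemma~\ref{lem:basic}(c) bounds $f(x)$ and $f(x^\circ)$ by $e^{22\eta R}$. The number of stages is at most $1+4R/\ln P\le P^2$.

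From here on, $x$ denotes the current doubled vector. We claim that after $k$ stages:
\begin{enumerate}
\item[(A)] the current target $z$ is within $kP^{-6}$ of $(x^\circ,x^\circ)$;
\item[(B)] every active node has $\wt_i(x)\le5\tau$ and $\wt_i(z)\le5\tau$.
\end{enumerate}
Both hold for $k=0$. Suppose that they hold when a stage begins.

\emph{The stage is regular.} By (A), \eqref{eq:inbox} and the projections, $x$ and $z$ lie in the box. Suppose $\sigma>\theta$, and put $Y=\ln(1/\tau)=8R\sigma>800K^2/\kappa$. By (B), every live arc satisfies $e^{-K}e^{z_i-z_j}\le5e^{-Y}$. So $z_j-z_i\ge Y/2$. The vector $d=2z/Y$ has norm at most $2R/Y=1/(4\sigma)$, and it establishes case (ii).

\emph{The claims persist.} By (B), \eqref{eq:small} and $\psi(s)\le e^s+|s|$, the starting energy is $O(n\tau/\theta)=O(P\tau)$. Also $\mathcal W=O(n\tau)$. Let $\tau'=\tau/P$. By Lemma~\ref{lem:rate}, the final energy is $E=O(P^{-18}\tau')$. At that time, \eqref{eq:psi} gives for every $i\in S$
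$$\wt_i(x)\le2\,\wt_i(z)+2E,\qquad\wt_i(z)\le2\,\wt_i(x)+2E.$$
A node that is now frozen has $\wt_i(x)\ge\tau'/2$, and hence $W_i=\Omega(\tau')$. By Lemma~\ref{lem:test}, $u_i^2=O(E/(\sigma^2W_i))=O(P^{-16})$, so $|u_i|\le P^{-6}$. Thus the old and new targets differ by at most $P^{-6}$ on the frozen nodes. Both satisfy~\eqref{eq:target} on the nodes that stay active. At such a node their difference is at most $1/(1+\lambda)$ times their overall distance, so that distance is at most $P^{-6}$. This proves (A). A node that stays active has $\wt_i(x)\le2\tau'$, and its weight at the new target is at most $e^{2P^{-6}}(4\tau'+2E)\le5\tau'$. This proves (B).

At every point of the box, all weights are at least $e^{-K-2R}>2e^{-3R}$. So all nodes are frozen after the last stage. The target then equals the current vector, and (A) gives $\|x'-x^\circ\|\le P^{-4}$.

Finally we count rounds, with $\kappa$ now fixed. A stage takes $O(\sigma^{-1}\ln P)$ rounds and increases $Y=\ln(1/\tau)$ by $\ln P$. As $\sigma$ is non-decreasing in $Y$, the total is of order at most
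$$\frac{\ln P}{\theta}+\int_{-22\eta R}^{3R}\frac{dY}{\max\{\theta,Y/(8R)\}}
=O\Bigl(\frac{\ln P}\theta+R\ln\frac1\theta\Bigr)=O\bigl(\eta^{-1}K^2\log(1/\eta)\bigr).$$
This is the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that every phase starts with $\|\rho(x)\|\le5\eta$ and ends with $\|\rho(x)\|\le\eta$. A round in line~\ref{ln:init} moves $x$ by $\rho(x)/(1+\mu)$, up to rounding. By Lemma~\ref{lem:basic}(a), the new vector $x^+$ satisfies $\|\rho(x^+)\|\le\|\rho(x)\|/(1+\mu)+3\xi$. Since $\|\rho(0)\|\le K$, the first phase starts with $\|\rho\|\le\eta+6\xi/\mu\le5\eta$.

By Lemma~\ref{lem:advance}, the bound $5\eta$ persists during a phase, and at its end $\|\rho(x)\|\le5e^{-3}\eta+\eta/2\le\eta$. Corollary~\ref{cor:res} then gives $\mu\|x\|\le2\eta$ and $\|g(x)\|\le3\eta$. Halving $\eta$ adds $\frac34\mu x$ to $\rho(x)$. The new residual is at most $\frac52\eta$, as the next phase requires. After the last phase, $\|g(x)\|\le\eps/4\le\frac12\ln(1+\eps)$.

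Line~\ref{ln:init} takes $O(K^3)$ rounds. A phase makes $O(K^2)$ calls to Advance, so it takes $O(\eta^{-1}K^4\log(1/\eta))$ rounds. These bounds grow geometrically, and the last value of $\eta$ is $\Omega(\eps)$. This gives the stated number of rounds.

To implement the algorithm, store $x_i$, $\ln a_{ij}$ and $\ln\tau$ in fixed point. Their magnitudes are $P^{O(1)}$, by the bounds above and Corollary~\ref{cor:res}. To evaluate the logarithm of a row or column sum, factor out its largest term, which leaves a sum in $[1,n]$. With $O(\log P)=O(\log(w/\eps))$ bits this meets the permitted tolerances. The number of operations for a node is proportional to its degree.
\end{proof}

\section{Exact Steps and Lower Bounds}\label{sec:exact}

We now determine how much can be gained by only reordering Osborne's steps. In this section $\eta=\frac12\ln(1+\eps)$. Start from $x=0$. In the \emph{raising phase}, apply an exact step at any index with $g_i(x)>\eta$, for as long as one exists. In the \emph{lowering phase} that follows, do the same for indices with $g_i(x)<-\eta$.

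\begin{theorem}\label{thm:exact}
Let $A$ be an irreducible matrix satisfying~\eqref{eq:norm}, and let $0<\eps\le1$. However the eligible indices are chosen, the two phases strictly $\eps$-balance $A$ and update each index $O(\eps^{-2}K^2)$ times. They use $O(\eps^{-2}mK^2)$ operations in exact arithmetic.
\end{theorem}

\begin{proof}
We first show that raising steps, started from any $x\le0$, keep every coordinate below $O(K^2/\eta)$. Take $z$ from Lemma~\ref{lem:barrier} with $\delta=\eta/8$. Put $B_{ij}=b_{ij}(z)$, $v_i=e^{x_i-z_i}$, $\gamma=2/(1+e^{-\eta})$, and
$$Q=\gamma\sum_ir_i(z)v_i^2-\sum_{i,j}B_{ij}v_iv_j.$$
Initially $Q\le2$. A raising step changes $v_i$ to $v_i'\ge e^\eta v_i$. Let $I=\sum_jB_{ji}v_j$ and $U=\sum_jB_{ij}v_j$. By Cauchy--Schwarz,
$$(v_i')^2=\frac{I}{\sum_jB_{ij}/v_j}\le\frac{IU}{r_i(z)^2}.$$
Hence $\gamma r_i(z)(v_i'+v_i)\le2r_i(z)v_i'\le I+U$. The step changes $Q$ by
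$$(v_i'-v_i)\bigl(\gamma r_i(z)(v_i'+v_i)-I-U\bigr)\le0.$$
On the other hand, $v_iv_j\le(v_i^2+v_j^2)/2$ and $c_i(z)\le e^{2\delta}r_i(z)$, so
$$Q\ge\Bigl(\gamma-\frac{1+e^{2\delta}}2\Bigr)\sum_ir_i(z)v_i^2\ge\frac\eta4\sum_ir_i(z)v_i^2.$$
Since $r_i(z)\ge e^{-\|z\|}/w$, we conclude that $x_i\le\frac32\|z\|+\frac12\ln(8w/\eta)=O(K^2/\eta)$.

The lowering phase starts at some $x\ge0$. The same argument for $(A^{\mathsf T},-x)$ keeps every coordinate above $-O(K^2/\eta)$. Within a phase each coordinate moves in one direction, by more than $\eta$ per step, and the bound on updates follows. A lowering step sets its own $g_i$ to $0$ and, by Lemma~\ref{lem:basic}(a), increases no other $g_j$. So $\|g(x)\|\le\eta$ at the end. Maintaining the row sums, the column sums and a list of eligible indices takes time proportional to the degree of the updated node.
\end{proof}

Call a deterministic algorithm \emph{$k$-local} if, given $n$, $w$ and $\eps$, its output $x_i$ depends only on the labeled, weighted arcs incident to nodes within undirected distance $k$ of $i$. On inputs satisfying~\eqref{eq:norm}, the schedule of Algorithm~\ref{alg:main} depends only on $w$ and $\eps$. So if it runs for $k$ rounds, it is $O(k)$-local.

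\begin{theorem}\label{thm:lower}
Let $0<\eps\le1$, $\Lambda\ge\max\{10,\ln n\}$ and $n\ge2\Lambda/\eps$. Consider directed $n$-cycles with arc weights in $[e^{-\Lambda}/n,\,1/n]$. They satisfy~\eqref{eq:norm} with $w=ne^\Lambda$, so that $K=\Theta(\Lambda)$.
\begin{enumerate}
\item[(a)] On one of these cycles, every sequence of exact steps that leads from $x=0$ to strict $\eps$-balance has length $\Omega(\eps^{-2}nK^2)$.
\item[(b)] A $k$-local algorithm that strictly $\eps$-balances all these cycles has $k=\Omega(K/\eps)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Index the nodes modulo $n$, and let $y_i=\ln(n\,b_{i,i+1}(x))+\Lambda/2$. The admissible inputs are the vectors $y\in[-\Lambda/2,\Lambda/2]^n$. Scaling preserves $\sum_iy_i$, and strict $\eps$-balance implies $|y_i-y_{i-1}|\le\eps$ for all $i$.

(a) Let $\omega=\frac{2\pi}n\lceil2n\eps/\Lambda\rceil$. Then $4\pi\eps/\Lambda\le\omega\le8\pi\eps/\Lambda<\pi$. Take the input $y_i=\frac\Lambda2\cos(\omega i)$, and follow the quantity $M=\sum_iy_i\cos(\omega i)$. Initially $M=n\Lambda/4$. Summation by parts gives
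$$M=\sum_i(y_{i-1}-y_i)\,\frac{\sin(\omega(i-\frac12))}{2\sin(\omega/2)},$$
so at strict balance $|M|\le\pi n\eps/(2\omega)\le n\Lambda/8$.

An exact step at $i$ replaces $y_{i-1}$ and $y_i$ by their mean. With $h=|y_{i-1}-y_i|/2$, it changes $M$ by at most $\omega h$ and reduces $\sum_jy_j^2$ by $2h^2$. Over the whole sequence, therefore, $\sum h\ge n\Lambda/(8\omega)$ and $\sum h^2\le n\Lambda^2/16$. By Cauchy--Schwarz, there are at least $n/(4\omega^2)=\Omega(n\Lambda^2/\eps^2)$ steps.

(b) Let $L=2k+3$, and suppose that $L<\Lambda/\eps$. The output value $y_i$ depends only on the $L$ input values centered at $i$. Let $y^-$ and $y^+$ be the outputs on the constant inputs $-\Lambda/2$ and $\Lambda/2$. Their means differ by $\Lambda$, so $y^+_{i+L}-y^-_i\ge\Lambda$ for some $i$. Since $2L\le n$, the windows centered at $i$ and $i+L$ are disjoint. Take an input equal to $-\Lambda/2$ on the first window and to $\Lambda/2$ on the second. Its output satisfies $\Lambda\le y_{i+L}-y_i\le L\eps<\Lambda$, a contradiction. Hence $k\ge(\Lambda/\eps-3)/2$.
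\end{proof}

\end{document}
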